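# Clean Probing Classifiers Need Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that remove or detect a concept in a neural representation use a probing classifier to locate it. Kumar, Tan and Sharma showed that the max-margin probe can put non-zero weight on other features even when the concept's own features separate its labels. They conjectured that other probe-based methods fail as well. We determine how large this weight must be in the worst case, for every learner. Suppose that the concept's features have margin $\gamma$ and that a fraction $\eta$ of the data is free of spurious correlation. As $\eta\to0$ with sample size $\eta^{-K}\ll n\ll\eta^{-K-1}$, the minimax share of a probe's squared weight on non-concept features tends to exactly $1-\gamma^{2/(2K+1)}$. For fixed $\eta<1/2$, this share is $\Theta(1/\log n)$. The lower bound comes from alternating projections, holds for a one-dimensional concept, and extends to arbitrary removal and detection methods. A soft-margin probe with a randomly chosen parameter attains it. For the max-margin probe itself, we prove that a non-increasing sequence $a_n$ is an eventual lower bound on some fixed distribution if and only if $\sum_n a_n/n<\infty$.

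## 1 Introduction

Removing a concept such as gender from a representation usually begins with a classifier trained to predict it. Null-space projection deletes the direction of this *probing* classifier [2], and amnesic probing uses the deletion to test whether a model relies on the concept [3]. Both need the probe to be *clean*, meaning that it uses only features caused by the concept.

Kumar, Tan and Sharma [1] showed that cleanliness can fail in a favorable setting. Their representation is disentangled, and the concept's features alone classify every example correctly. Even so, the max-margin probe uses the other features whenever those features separate the margin points of the clean probe. Their lemma concerns one learner on one dataset, and it concludes only that a weight is non-zero. This leaves open whether a larger sample or a better method makes the weight negligible. Several new methods have since been proposed [4–7].

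In this paper, we show that no method makes the weight small without exponentially many examples. We first make the setting more favorable by assuming that a fraction $\eta$ of the data carries no spurious correlation. A clean direction is then determined by the data distribution, so the obstacle is not identifiability. One might expect the correlation to cost a factor of about $1/\eta$ in sample size. Instead, each factor of $1/\eta$ buys one step down a slowly descending staircase, and we find the exact height of every step.

Our contributions are:

- The minimax spurious weight of a linear probe over all learners, with a matching efficient method.
- Exponential lower bounds for arbitrary concept removal and detection methods. These prove one precise version of the conjecture that closes [1].
- A characterization of the rates at which the max-margin probe can remain spurious on a fixed distribution.
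- A certificate of cleanliness that needs no main-task labels.

## 2 Clean probing: Background and problem statement

Let $z\in\mathbb R^d$ be the output of a frozen encoder, and let $y\in\{-1,1\}$ be the concept label. The *concept-causal* features occupy an unknown subspace $V$ with orthogonal projector $\Pi$. We write $z_p=\Pi z$ and $z_m=z-\Pi z$. An intervention on the concept changes only $z_p$. Following [1], we call all the remaining features $z_m$ *main-task* features, and we use linear classifiers without an intercept. We write $x=yz$ for a signed example. Logarithms are natural.

**Definition 2.1 (Spurious weight).** The spurious weight of a probe $w\ne0$ is
$$S(w)=\frac{\|w-\Pi w\|^2}{\|w\|^2}\in[0,1].$$

In this notation, Lemma 3.1 of [1] concludes that $S(w)>0$. The size of $S(w)$ governs removal. If $\dim V=1$, null-space projection along $w$ differs from the ideal removal map $I-\Pi$ by exactly $\sqrt{S(w)}$ in operator norm.

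A *learner* is any measurable, possibly randomized, map from $n$ i.i.d. examples $(z_i,y_i)$ to a non-zero vector $\hat w$. It may preprocess the data, iterate, train adversaries and use unlimited computation.

## 3 No learner finds a clean probe quickly

In §3.1 we state the minimax result, and in §3.2 we give the probe that attains it. We treat removal and detection in §3.3, return to the max-margin probe in §3.4, and derive a certificate in §3.5. Complete proofs are in the appendix.

### 3.1 Exact limits to learning a clean probe

**A favorable setup.** The first two assumptions are quantitative forms of those in [1]. We let $V$ have any orientation, and we also treat the case where it is spanned by coordinates.

**Assumption 3.1 (Bounded disentangled representation).** $z=z_p+z_m$ as above, and $\|z\|\le1$ almost surely.

**Assumption 3.2 (Concept margin $\gamma\in(0,1)$).** Some unit vector $w^*\in V$ satisfies $y\langle w^*,z\rangle\ge\gamma$ almost surely.

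These assumptions allow $z_m$ to be a copy of $z_p$, in which case failure is trivial. We exclude this with a third assumption.

**Assumption 3.3 (Overlap $\eta\in(0,1]$).** There is a mean-zero probability law $\nu$ on $V^\perp$ such that, almost surely, $\Pr(z_m\in A\mid z_p,y)\ge\eta\,\nu(A)$ for all measurable $A$.

Equivalently, there is a hidden coin $B$, independent of $(z_p,y)$, with $\Pr(B=1)=\eta$. When $B=1$, the main-task features are a fresh draw from $\nu$. Otherwise they are unrestricted.

For example, the experiments in [1] use a task label $y_m$ that agrees with $y$ with probability $\kappa\in[1/2,1)$. Suppose that this agreement is independent of $(z_p,y)$, that $z_m$ is generated from $y_m$ alone, and that its two class means sum to zero. Then Assumption 3.3 holds with $\eta=2(1-\kappa)$.

An *instance* is a distribution and a subspace, in any finite dimension, that satisfy Assumptions 3.1–3.3. Define
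$$R_n(\gamma,\eta)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\,S(\hat w),\qquad s_K=1-\gamma^{2/(2K+1)},\qquad \lambda=\frac{\eta}{1-\eta}.$$
The learner may know $\gamma$ and $\eta$.

**Theorem 3.1.** *Let $\gamma,\eta\in(0,1)$.*

1. ***Finite samples.*** *For all integers $n\ge1$, $K\ge0$ and $M\ge2$,*
$$\Big(1-\frac1M\Big)\Big(1-n\eta\big((M-1)\lambda\big)^K\Big)s_K\ \le\ R_n(\gamma,\eta)\ \le\ s_K+\frac{3}{(\gamma^2n\eta^K)^{1/4}}.$$
*The lower bound holds already for $\dim V=1$ and $d=M+1$.*

2. ***Strong correlation.*** *Fix $\gamma$ and $K$. If $\eta\to0$, $n\eta^K\to\infty$ and $n\eta^{K+1}\to0$, then*
$$R_n(\gamma,\eta)\longrightarrow 1-\gamma^{2/(2K+1)}.$$
*The limit is the same if the learner is promised that $V$ is spanned by coordinate axes.*

3. ***Fixed correlation.*** *Fix $\gamma$ and $\eta<1/2$. As $n\to\infty$,*
$$\Big(\frac12-o(1)\Big)\frac{\log(1/\gamma)\log(1/\lambda)}{\log n}\ \le\ R_n(\gamma,\eta)\ \le\ (1+o(1))\frac{\log(1/\gamma)\log(1/\eta)}{\log n}.$$

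*Proof Sketch.* Place most of the data at one point, and surround it with $M$ candidate concept lines, each at angle $\arccos c$ from it. To make each candidate consistent with overlap, add the projection of the point onto that line, with relative mass $\lambda$. Each new point then needs its own projections onto the other lines, and so on. Every further round multiplies mass by $\lambda$ and length by $c^2$. After $K$ rounds, complete the construction for the true line only. The margin is $c^{2K+1}$, and the candidates differ only on mass of order $\eta^{K+1}$. The upper bound is Theorem 3.3 below. Proof in §A and §B.3.

By part 3, reaching spurious weight $\theta$ takes $\exp(\Theta(1/\theta))$ examples, although classification error $\theta$ takes only polynomially many. For $\gamma=0.1$, the staircase in part 2 is as follows.

| $K$, where $\eta^{-K}\ll n\ll\eta^{-K-1}$ | 0 | 1 | 2 | 3 | 4 | 10 | 22 |
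|---|---|---|---|---|---|---|---|
| Minimax spurious weight | 0.99 | 0.78 | 0.60 | 0.48 | 0.40 | 0.20 | 0.10 |

The finite-sample bound is also substantial. With $\gamma=0.1$, $\eta=0.02$ and a million examples, taking $M=3$ and $K=4$ gives $R_n>1/4$ in four dimensions.

### 3.2 The limit is attained: Soft-margin probes

For $\varepsilon\in(0,1]$, let $C(\varepsilon)$ be the set of means of $x$ over subpopulations of mass $\varepsilon$:
$$C(\varepsilon)=\{\mathbb E[\phi x]:\ 0\le\phi\le1/\varepsilon,\ \mathbb E\phi=1\}.$$
Let $v(\varepsilon)$ be its shortest vector, and put $\Gamma(\varepsilon)=\|v(\varepsilon)\|$. The *soft-margin probe* $\hat v(\varepsilon)$ is the sample version, namely the shortest vector in
$$\Big\{\sum_i b_ix_i:\ 0\le b_i\le\frac1{n\varepsilon},\ \sum_ib_i=1\Big\}.$$
This quadratic program is the $\nu$-SVM [16] without intercept, with parameter $\varepsilon$, in its reduced-convex-hull form [17, 18].

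The next lemma shows that spurious weight forces the margin to drop between the levels $\varepsilon$ and $\eta\varepsilon$.

**Lemma 3.2.** *On every instance and for every $\varepsilon\in(0,1]$,*
$$\Big(\frac{\Gamma(\eta\varepsilon)}{\Gamma(\varepsilon)}\Big)^2\le\big(1-S(v(\varepsilon))\big)\big(1-S(v(\eta\varepsilon))\big).$$

**Theorem 3.3.** *Fix $K\ge0$ and $\delta\in(0,1]$. Draw $k=0$ with probability $1/(2K+1)$, and each $k\in\{1,\dots,K\}$ with probability $2/(2K+1)$. Output $\hat w=\hat v(\delta\eta^k)$. On every instance,*
$$\mathbb E\,S(\hat w)\le s_K+\frac3{(\gamma^2n\delta\eta^K)^{1/4}},\qquad \Pr\big(y\langle\hat w,z\rangle\le0\big)\le\delta+\frac{8}{\gamma^3\sqrt{n\delta\eta^K}},$$
*where $(z,y)$ is a fresh example.*

*Proof Sketch.* Overlap implies $\Pi C(\varepsilon)\subseteq C(\eta\varepsilon)$, which gives Lemma 3.2. The margin can fall only from $1$ to $\gamma$, so the lemma telescopes over the levels. The distribution of $k$ matches the exponents in the resulting product. Proof in §B.

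Taking $\delta=(n\eta^K)^{-1/2}$ attains the limit in Theorem 3.1(2) with vanishing classification error.

### 3.3 Failure mode of arbitrary removal and detection methods

A removal method need not output a linear probe, so we also give a bound in terms of predictions. Given a classifier $f(z)=\operatorname{sign}\langle u,z\rangle$, ideal removal returns $z\mapsto f(z_m)$. The classifier $f$ is *clean* if $u\perp V$, and ideal removal then leaves it unchanged.

**Theorem 3.4.** *Let $\eta<1/2$ and $K\ge0$, and put $\mu^2=s_K(1-s_K)/(2-s_K)$. There are two instances in $\mathbb R^3$ with $\dim V=1$, a unit vector $u$, and a set $G$ of probability at least $1-2\eta$ under both, with the following properties.*

*On $G$ we have $|\langle u,z\rangle|=\mu$. In the first instance $f$ is clean. In the second, deleting or negating $z_p$ reverses the prediction of $f$ at every point of $G$. Moreover, for any method that is given $f$ and $n$ examples:*

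1. ***Detection.*** *If the method decides whether $f$ is clean, its error probabilities on the two instances sum to at least $1-n\eta\lambda^K$.*
2. ***Removal.*** *If the method outputs a classifier $g$, linear or not, then on one of the instances*
$$\Pr\big(g(z)\ne f(z_m)\big)\ge\tfrac12(1-2\eta)(1-n\eta\lambda^K).$$

*Proof Sketch.* Use two candidate lines, and choose $u$ in their plane, orthogonal to the first. The two instances require opposite answers on $G$, but they usually produce the same sample. Proof in §A.3.

**Failure Mode:** As $K$ grows, $\mu^2\sim\log(1/\gamma)/(2K)$. A classifier with margin $\mu$ on most inputs can therefore require $\exp(\Omega(1/\mu^2))$ examples to audit or repair. With fewer, a method that preserves the clean classifier in the first instance also preserves its concept-driven predictions in the second.

For removal of a one-dimensional concept, the order of this exponent is right. By Markov's inequality, $\exp(O(1/\mu^2))$ examples give a soft-margin probe with $S(\hat w)<\mu^2$ with probability $0.9$. Null-space projection along that probe recovers $f(z_m)$ wherever $|\langle u,z_m\rangle|\ge\mu$.

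### 3.4 Failure mode of the max-margin probe: An integral test

The hard instance in Theorem 3.1 depends on $n$. We now fix the instance and follow the probe studied in [1],
$$w_n=\arg\min\{\|w\|:\ \langle w,x_i\rangle\ge1\text{ for }i=1,\dots,n\},$$
as the sample grows. Let $\zeta=\inf_v\nu\{t:\langle v,t\rangle\le0\}$. This number is always positive, and it is at least $1/2$ when $\nu$ is symmetric.

**Theorem 3.5.** *Let $\gamma,\eta\in(0,1)$.*

1. *On every instance in $\mathbb R^d$,*
$$\sum_{n\ge1}\frac{\mathbb E\,S(w_n)}n\le\Big(1+\log\frac1\gamma\Big)\Big(2+\log\frac d{\eta\zeta}\Big).$$
2. *If $a_n\ge0$ is non-increasing and $\sum_na_n/n<\infty$, then some instance in $\mathbb R^2$ has $\mathbb E\,S(w_n)\ge a_n$ for all sufficiently large $n$.*
3. *For every $n$, some instance in $\mathbb R^2$ has $\mathbb E\,S(w_n)\ge(1-\gamma)(1-\eta)/32$.*

*Proof Sketch.* A spurious probe opens a gap between the norm of its concept component and the norm of the clean max-margin probe. Any given value is likely to lie in this gap only for a bounded range of $\log n$. Integrating over values gives part 1. For parts 2 and 3, we arrange that a single tilted example determines the probe with constant probability at each dyadic sample size. Proof in §C.

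Parts 1 and 2 show how far the conclusion $S(w_n)>0$ of [1] can be strengthened under our assumptions. The expected weight can stay above $1/(\log n\,(\log\log n)^2)$ for all large $n$. It cannot stay above $1/(\log n\,\log\log n)$. Part 3 shows that the worst-case weight of the max-margin probe does not tend to zero, unlike that of the soft-margin probe.

### 3.5 Implications for practice: A certificate of cleanliness

The spuriousness score of [1] compares a probe's minority-group accuracy with that of a clean probe. It cannot detect the failure above. In the line instances of §A.2, the probe $e_0$ classifies every example correctly, so its score is zero for any choice of groups. Yet $S(e_0)=s_K$.

Lemma 3.2 gives a one-sided guarantee that uses only the probing data and a lower bound on $\eta$.

**Definition 3.1 (Margin-ratio certificate).** $\chi(\varepsilon)=1-\big(\Gamma(\eta\varepsilon)/\Gamma(\varepsilon)\big)^2$.

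Both $v(\varepsilon)$ and $v(\eta\varepsilon)$ have spurious weight at most $\chi(\varepsilon)$. Since $\gamma\le\Gamma\le1$, for every $K\ge1$ some $\varepsilon\in\{1,\eta,\dots,\eta^{K-1}\}$ has $\chi(\varepsilon)\le1-\gamma^{2/K}$. Lemma B.1 bounds the error from estimating the margins and probes on a sample, with no dependence on $d$.

## 4 Results for conditionally independent features

In our hard instances, $z_m$ and $z_p$ are dependent given the label. The theory in [1] allows this, but its experiments vary only the correlation between the two labels. We now show that standard probes need exponentially many examples even when that is the only source of dependence.

Call $w$ a *margin-based probe* if $w=\sum_i\alpha_ix_i$ for some non-zero $\alpha\ge0$ such that $\alpha_i\ge\alpha_j$ whenever $\langle w,x_i\rangle<\langle w,x_j\rangle$. By the optimality conditions, this class contains $w_n$ and every $\hat v(\varepsilon)$. It also contains every non-zero minimizer of a convex non-increasing margin loss with a ridge penalty, such as logistic regression at any regularization strength.

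**Theorem 4.1.** *Let $\kappa\in(1/2,1)$, $\rho=\sqrt{(1-\kappa)/\kappa}$ and $\tau\in(0,1/4]$. Let $y$ be a uniform sign, and let $y_m=\xi y$, where $\xi$ is a sign with $\Pr(\xi=1)=\kappa$. Let $X\in[1/4,1/2]$ have density proportional to $\rho^{-X/(2\tau^2)}$. Take $y,\xi,X$ independent, and put $z=(yX,\tau y_m)$, with the first coordinate concept-causal. With probability at least*
$$1-4\rho-n\rho^{1/(8\tau^2)-1},$$
*every margin-based probe satisfies $S(w)>\tau^2/(1+\tau^2)$.*

*Proof Sketch.* Under any smaller tilt, majority examples dominate the low-margin part of the sample. A margin-based probe gives these examples the most weight, which forces a larger tilt. Proof in §D.

The event covers all such losses and penalties at once, so tuning them does not help. The clean task classifier here reads only the second coordinate. After null-space projection along any of these probes, its score is proportional to $y_m-\beta y$, where $\beta>1/4$ at every input.

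## 5 Related work

**Concept removal methods.** LEACE [4] makes a concept linearly unpredictable. Joint subspace estimation [5] and SPLINCE [6] also try to preserve task information. Population-level conflicts between erasing a concept and keeping correlated information are studied in [13, 14, 21]. Our target is the concept-causal subspace, whose ideal removal keeps all of $z_m$.

The closest lower bounds that we know are those of Kaleem [11] and Aimoldin et al. [12], who give minimax results for linearly removing an unknown direction. In the Gaussian model of [11], the direction is the difference of class means, and the residual decays like $d/n$ at fixed separation. Our difficulty persists in three dimensions, decays like $1/\log n$, and applies to nonlinear removal. Zhou et al. [15] study the removal of spurious correlation from several environments, whereas we observe one.

**Spurious weights of max-margin classifiers.** Nagarajan et al. [8] identified the geometric skew that [1] generalizes. Sagawa et al. [10] analyze overparameterization, and Holstege et al. [7] analyze whitening. Chaudhuri et al. [9] use extreme value theory to show how tails and group imbalance tilt the hard-margin classifier. Their mechanism is the closest precedent for Theorem 4.1 and Theorem 3.5(2). These works analyze particular learners. We are not aware of an earlier minimax value or integral test for the spurious weight.

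**Tools.** The link between the $\nu$-SVM and conditional value-at-risk appears in [19]. Training on worst-case subpopulations is an established way to handle unlabeled groups [20]. We also use Le Cam's indistinguishability argument, the geometry of alternating projections, Doeblin's coin representation of a minorization, and the Vapnik–Chervonenkis leave-one-out argument.

## 6 Conclusion

The failure identified by Kumar, Tan and Sharma affects every learner in the worst case. Even with a separable one-dimensional concept and a fixed fraction of uncorrelated data, spurious weight can decay only logarithmically in the sample size. Soft-margin probes attain this rate. Removing the correlation is much more effective than adding examples: at $\eta=1$, Lemma 3.2 shows that every population soft-margin probe is exactly clean.

**Limitations.** Our results are worst-case, and we report no experiments on trained representations. The overlap $\eta$ is assumed rather than estimated. For fixed $\eta<1/2$ our leading constants do not match, and for $1/2\le\eta<1$ we do not determine the minimax rate. Main-task labels do not remove the lower bound in general (§A.2). If observed labels account for all the dependence, as in §4, then rebalancing the groups gives $\eta=1$ and avoids it.

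## A Lower bounds for all learners: Setup and proofs

### A.1 The alternating-projection instances

Fix orthogonal projectors $\Pi_1,\dots,\Pi_M$ with ranges $V_1,\dots,V_M$, and a unit vector $x_\emptyset$. A *word* is a finite sequence over $\{1,\dots,M\}$ with no two consecutive letters equal. For $\sigma=(i_1,\dots,i_k)$, put
$$x_\sigma=\Pi_{i_k}\cdots\Pi_{i_1}x_\emptyset.$$

Let $W_j$ be the set of words of length at most $K$ that do not end in $j$, including the empty word. Choosing letters from last to first shows that $W_j$ has $(M-1)^k$ words of each length $k\le K$. Define
$$Z=\sum_{k=0}^K\big((M-1)\lambda\big)^k,\qquad q=\eta\big((M-1)\lambda\big)^K.$$

To generate an example from $P_j$, draw independently:

- a word $\sigma\in W_j$, with probability $\lambda^{|\sigma|}/Z$;
- a coin $B\in\{0,1\}$, with $\Pr(B=1)=\eta$;
- a uniform sign $y$.

Let $\omega=\sigma j$ if $B=1$ and $\omega=\sigma$ otherwise. Output $z=yx_\omega$ with label $y$. The concept subspace is $V_j$. Causally, a hidden sign sets both $y$ and the sign of $z_m$, and an intervention that flips $y$ negates only $z_p$.

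**Lemma A.1.** *Suppose that for each $j$ some unit vector $w_j^*\in V_j$ satisfies $\langle w^*_j,x_\sigma\rangle\ge\gamma$ for all $\sigma\in W_j$. Then each $(P_j,V_j)$ is an instance. Samples of size $n$ from $P_1,\dots,P_M$ can be coupled to be identical with probability at least $1-nq$. Every learner has, on one of these instances,*
$$\mathbb E\,S(\hat w)\ge(1-nq)\big(1-\|\bar\Pi\|\big),\qquad \bar\Pi=\frac1M\sum_j\Pi_j.$$

*Proof.* Projections do not increase norms, so $\|z\|\le1$. For either value of $B$ we have $z_p=y\Pi_jx_\sigma$, which gives the margin. It also shows that $B$ is independent of $(z_p,y)$. Since $z_m=0$ when $B=1$, overlap holds with $\nu$ the point mass at $0$.

Now take any word $\omega$ of length at most $K$. If it does not end in $j$, its probability under $P_j$ is $(1-\eta)\lambda^{|\omega|}/Z$. If it ends in $j$, its probability is $\eta\lambda^{|\omega|-1}/Z$, which is the same number. These probabilities therefore do not depend on $j$. The remaining words have length $K+1$ and total probability $q/Z\le q$. Coupling the examples one at a time and taking a union bound gives the claimed coupling.

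Run the learner with the same internal randomness on all $M$ samples. When the samples agree, it returns a common vector $\hat w$. The average of its $M$ spurious weights is
$$1-\frac{\langle\hat w,\bar\Pi\hat w\rangle}{\|\hat w\|^2}\ge1-\|\bar\Pi\|.$$
Taking expectations proves the bound. ∎

### A.2 The lower bounds in Theorem 3.1

**One-dimensional concepts.** Let $e_0,f_1,\dots,f_M$ be an orthonormal basis of $\mathbb R^{M+1}$. Put
$$c=\gamma^{1/(2K+1)},\qquad e_j=c\,e_0+\sqrt{1-c^2}\,f_j,\qquad \Pi_j=e_je_j^\top,\qquad x_\emptyset=e_0.$$
For distinct $i,j\ge1$ we have $\langle e_i,e_j\rangle=c^2$. Hence a word of length $k\ge1$ ending in $i$ has $x_\sigma=c^{2k-1}e_i$. For every $\sigma\in W_j$, including the empty word,
$$\langle e_j,x_\sigma\rangle=c^{2|\sigma|+1}\ge\gamma.$$

The Gram matrix of $e_1,\dots,e_M$ has largest eigenvalue $1+(M-1)c^2$. Therefore
$$1-\|\bar\Pi\|=(1-1/M)(1-c^2)=(1-1/M)s_K.$$
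Lemma A.1 gives the lower bound in part 1.

**Coordinate concepts.** Fix $a\in(1-s_K,1)$ and let $r=\lfloor aM\rfloor$. Index the coordinates by the $r$-element subsets of $\{1,\dots,M\}$. Let $x_\emptyset$ be the unit vector with equal positive entries, and let $V_j$ be spanned by the coordinates whose index contains $j$. Then $\bar\Pi=(r/M)I$.

For large $M$ and $k\le K+1$, the fraction of indices that contain $k$ specified letters is
$$p_k=\prod_{i=0}^{k-1}\frac{r-i}{M-i}.$$
Take $w_j^*=\Pi_jx_\emptyset/\sqrt{p_1}$. For $\sigma\in W_j$, the word $\sigma j$ has at most $K+1$ distinct letters, so
$$\langle w_j^*,x_\sigma\rangle\ge p_{K+1}/\sqrt{p_1}.$$
As $M\to\infty$, the right side tends to $a^{K+1/2}>\gamma$. Thus, for some $M$ depending only on $a,\gamma,K$, Lemma A.1 gives
$$\mathbb E\,S(\hat w)\ge(1-nq)(1-a)\tag{1}$$
on an instance whose concept subspace is spanned by coordinates. ∎

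**Remark (Main-task labels).** Replace $z$ by $(\sqrt{1-b^2}\,z,\ by_m)$, where $0<b<1$ and $y_m$ is an independent uniform sign. The main task is now separable from $z_m$ with margin $b$. Overlap still holds, and the concept margin is $\gamma\sqrt{1-b^2}$. The coupling and $\|\bar\Pi\|$ are unchanged, even if the learner sees every $y_m$.

### A.3 Proof of Theorem 3.4

Use the line instances with $M=2$, so that $q=\eta\lambda^K$. Put
$$u=\frac{e_2-c^2e_1}{\sqrt{1-c^4}},\qquad G=\{e_0,-e_0\}.$$
Then $u$ is a unit vector orthogonal to $e_1$, so $f$ is clean in the first instance. Under both distributions, $G$ has probability
$$(1-\eta)/Z\ge(1-\eta)(1-\lambda)=1-2\eta.$$

On $G$ we have $z=ye_0$ and
$$y\langle u,z\rangle=\frac{c(1-c^2)}{\sqrt{1-c^4}}=\mu.$$
In the second instance, $z_p=yc\,e_2$ on $G$. Hence
$$y\langle u,z_p\rangle=c\sqrt{1-c^4}=(1+c^2)\mu,\qquad y\langle u,z_m\rangle=-c^2\mu.$$
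Deleting or negating $z_p$ therefore reverses the prediction. In particular, on $G$ we have $f(z_m)=y$ in the first instance and $f(z_m)=-y$ in the second.

Couple the samples as in Lemma A.1. When they agree, a test gives the same answer on both instances, so it errs on one. This proves part 1.

When the samples agree, a removal method also returns the same $g$. At each point of $G$, this $g$ disagrees with one of the two targets. Each such point has the same mass under both distributions. The two error probabilities therefore sum to at least $(1-nq)\Pr(G)$, which proves part 2. ∎

## B Soft-margin probes: Setup and proofs

### B.1 The population probe

In the definition of $C(\varepsilon)$, the weight $\phi$ may depend on auxiliary randomness, since replacing it by $\mathbb E[\phi\mid x]$ preserves the constraints and the mean. The set $C(\varepsilon)$ is convex. It is compact because it is a continuous linear image of a weak-* compact set of weights.

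Every $t\in C(\varepsilon)$ has $\|t\|\le1$ and $\langle w^*,t\rangle\ge\gamma$, so $\gamma\le\Gamma(\varepsilon)\le1$. The shortest vector satisfies
$$\langle v(\varepsilon),t\rangle\ge\Gamma(\varepsilon)^2\qquad\text{for all }t\in C(\varepsilon).\tag{2}$$

*Proof of Lemma 3.2.* Let $\phi$ be feasible at level $\varepsilon$, and let $B$ be the overlap coin. Define
$$\psi=\mathbb E[\phi\mid z_p,y],\qquad \phi'=\psi B/\eta.$$
Then $0\le\phi'\le1/(\eta\varepsilon)$. Since $B$ is independent of $(z_p,y)$,
$$\mathbb E\phi'=1,\qquad \mathbb E[\phi'yz_p]=\mathbb E[\psi yz_p]=\mathbb E[\phi yz_p].$$
Given $B=1$ and $(z_p,y)$, the vector $z_m$ has mean zero, so $\mathbb E[\phi'yz_m]=0$. Thus $\mathbb E[\phi'x]=\Pi\,\mathbb E[\phi x]$, which proves $\Pi C(\varepsilon)\subseteq C(\eta\varepsilon)$.

Write $v=v(\varepsilon)$ and $v'=v(\eta\varepsilon)$. Applying (2) at level $\eta\varepsilon$ to $t=\Pi v$ gives
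$$\|v'\|^2\le\langle v',\Pi v\rangle\le\|\Pi v'\|\,\|\Pi v\|.$$
Divide by $\|v\|\|v'\|$ and square. ∎

### B.2 Sampling error

**Lemma B.1.** *Let $u$ and $\hat u$ be the unit vectors along $v=v(\varepsilon)$ and $\hat v=\hat v(\varepsilon)$, and write $\Gamma=\Gamma(\varepsilon)$. Then*
$$\mathbb E\,\big|\|\hat v\|-\Gamma\big|\le\frac2{\sqrt{n\varepsilon}},\qquad \mathbb E\|\hat u-u\|^2\le\frac8{\gamma\sqrt{n\varepsilon}},\qquad \Pr(\langle u,x\rangle<\gamma)\le\varepsilon.$$

*Proof.* Write $v=\mathbb E[\phi(x)x]$. By (2), $\phi$ minimizes $\mathbb E[\phi\langle u,x\rangle]$ among feasible weights. Choose $t\in[-1,1]$ with
$$\Pr(\langle u,x\rangle<t)\le\varepsilon\le\Pr(\langle u,x\rangle\le t).$$
Some feasible weight equals $1/\varepsilon$ where $\langle u,x\rangle<t$ and equals $0$ where $\langle u,x\rangle>t$. Such a weight minimizes $\phi\cdot(\langle u,x\rangle-t)$ pointwise, so our minimizer $\phi$ has this form almost surely. In particular, $t\ge\mathbb E[\phi\langle u,x\rangle]=\Gamma\ge\gamma$, which proves the third claim.

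Put $a_i=\phi(x_i)/n$, and define
$$\tilde v=\sum_ia_ix_i,\qquad m=\sum_ia_i,\qquad \Delta=\|\tilde v-v\|+|m-1|.$$
Since $\mathbb E\phi^2\le1/\varepsilon$, each of the two terms of $\Delta$ has second moment at most $1/(n\varepsilon)$. Hence $\mathbb E\Delta\le2/\sqrt{n\varepsilon}$.

The $a_i$ lie in $[0,1/(n\varepsilon)]$, and the $n$ upper limits sum to $1/\varepsilon\ge1$. By only raising or only lowering the $a_i$, we obtain feasible sample weights at $\ell_1$ distance $|m-1|$ from $a$. Therefore
$$\|\hat v\|\le\Gamma+\Delta.$$

Conversely, the form of $\phi$ shows that any feasible sample weights $b$ satisfy
$$b_i(\langle u,x_i\rangle-t)\ge a_i(\langle u,x_i\rangle-t)\qquad\text{for every }i.$$
Summing with the weights of $\hat v$ gives
$$\langle u,\hat v\rangle\ge\langle u,\tilde v\rangle+t(1-m)\ge\Gamma-\Delta.$$

These two bounds prove the first claim. Since $\|\hat v\|\ge\langle w^*,\hat v\rangle\ge\gamma$, they also give
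$$\|\hat u-u\|^2=\frac{2(\|\hat v\|-\langle u,\hat v\rangle)}{\|\hat v\|}\le\frac{4\Delta}\gamma.$$
Taking expectations proves the second claim. ∎

### B.3 Proofs of Theorems 3.3 and 3.1

*Proof of Theorem 3.3.* Write $v_k=v(\delta\eta^k)$ and $c_k=\|\Pi v_k\|/\|v_k\|$. Lemma 3.2 says that $\|v_{k+1}\|\le c_kc_{k+1}\|v_k\|$. Since $\|v_0\|\le1$,
$$\gamma\le\langle w^*,v_K\rangle\le c_K\|v_K\|\le c_0\prod_{k=1}^Kc_k^2.$$
The weighted arithmetic–geometric mean inequality gives
$$\mathbb E_k\,c_k^2\ge\Big(c_0\prod_{k=1}^Kc_k^2\Big)^{2/(2K+1)}\ge\gamma^{2/(2K+1)}.$$
Hence $\mathbb E_k\,S(v_k)\le s_K$.

For unit vectors $u,\hat u$, the only possible non-zero eigenvalues of $\hat u\hat u^\top-uu^\top$ are $\pm\sin\angle(u,\hat u)$. Taking the trace against $\Pi$ gives
$$|S(\hat u)-S(u)|\le\sin\angle(u,\hat u)\le\|\hat u-u\|.$$
Every level used is at least $\delta\eta^K$. By Lemma B.1 and Jensen's inequality, sampling therefore adds at most $\sqrt8\,(\gamma^2n\delta\eta^K)^{-1/4}$ to the expected spurious weight. This proves the first bound.

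If $\|\hat u-u\|<\gamma$, then $\hat u$ can err only where $\langle u,x\rangle<\gamma$. By Lemma B.1, that region has mass at most $\delta$. By the same lemma and Markov's inequality,
$$\Pr(\|\hat u-u\|\ge\gamma)\le\frac{8}{\gamma^3\sqrt{n\delta\eta^K}}.$$
This proves the second bound. ∎

*Proof of Theorem 3.1.* Part 1 combines §A.2 with Theorem 3.3 at $\delta=1$.

In part 2, the upper bound tends to $s_K$, and $nq\to0$ for each fixed $M$. Hence $\liminf R_n\ge(1-1/M)s_K$ for every $M$, and the limit is $s_K$. For coordinate subspaces, use (1) instead and let $a$ decrease to $1-s_K$.

For part 3, note that $s_K\sim\log(1/\gamma)/K$ as $K\to\infty$. In the lower bound, take
$$M=2,\qquad K=\Big\lceil\frac{\log(n\log n)}{\log(1/\lambda)}\Big\rceil,$$
so that $nq\le1/\log n$. In the upper bound, take
$$K=\Big\lfloor\frac{\log(n/(\log n)^8)}{\log(1/\eta)}\Big\rfloor,$$
so that the sampling term is $O((\log n)^{-2})$. ∎

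## C The max-margin probe: Proof of Theorem 3.5

### C.1 Summability

**Positivity of $\zeta$.** Let $L$ be the span of the support of $\nu$. Only the component of $v$ in $L$ matters, and if that component is zero, the mass in question is $1$. For a unit vector $v\in L$, the variable $\langle v,t\rangle$ with $t\sim\nu$ has mean zero and is not almost surely zero. Hence $\nu\{t:\langle v,t\rangle<0\}>0$. By Fatou's lemma, this mass is lower semicontinuous in $v$. It therefore has a positive minimum on the unit sphere of $L$.

**Spurious weight opens a gap.** Let $w_n^*$ be the shortest vector in $V$ that satisfies the $n$ margin constraints. Then $1\le\|w_n^*\|\le1/\gamma$. Put $u_n=\Pi w_n$. Since $w_n$ is the shortest vector in a convex set containing $w_n^*$,
$$\|w_n\|^2\le\langle w_n,w_n^*\rangle\le\|u_n\|\,\|w_n^*\|.$$
Therefore
$$S(w_n)\le1-\frac{\|u_n\|}{\|w_n^*\|}\le\int_0^{1/\gamma}\mathbf 1\{\|u_n\|\le r<\|w_n^*\|\}\,\frac{dr}{\max(1,r)}.\tag{3}$$

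**Each value lies in the gap briefly.** Fix $r$ and define
$$\beta=\inf\{\Pr(\langle u,x\rangle<1):\ u\in V,\ \|u\|\le r\}.$$
If $\|w_n^*\|>r$, then every such $u$ violates one of the sample constraints. Taking a union bound for a fixed $u$, and then the infimum over $u$, gives
$$\Pr(\|w_n^*\|>r)\le n\beta.\tag{4}$$

Write $F(w)=\Pr(\langle w,x\rangle<1)$ for a fresh example. This event occurs whenever $B=1$, $\langle\Pi w,x\rangle<1$ and $y\langle w,z_m\rangle\le0$. Hence $F(w)\ge\eta\zeta F(\Pi w)$. In particular, $\|u_n\|\le r$ implies $F(w_n)\ge\eta\zeta\beta$.

We also have $\mathbb EF(w_n)\le d/(n+1)$. Indeed, by the KKT conditions and Carathéodory's theorem for cones, $w_{n+1}$ is a non-negative combination of at most $d$ margin points. Deleting any other example leaves the solution unchanged. So at most $d$ of the $n+1$ examples violate the margin of the solution computed from the rest, and exchangeability gives the claim.

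Put $D=d/(\eta\zeta)\ge1$. For $\beta>0$, Markov's inequality now gives
$$\Pr(\|u_n\|\le r)\le\frac D{n\beta}.\tag{5}$$
Combine (4) and (5), and bound the sum of a non-increasing function by its integral:
$$\sum_{n\ge1}\frac{\Pr(\|u_n\|\le r<\|w_n^*\|)}n\le\int_0^\infty\min\Big\{\beta,\frac1t,\frac D{\beta t^2}\Big\}\,dt=2+\log D.$$
If $\beta=0$, the sum is zero by (4). Substituting into (3) and using $\int_0^{1/\gamma}dr/\max(1,r)=1+\log(1/\gamma)$ proves part 1. ∎

### C.2 Every summable rate occurs

Take numbers $b_k\in[0,1)$ with $\prod_{k\ge1}(1-b_k)\ge\gamma$. Put
$$X_0=1,\qquad X_k=(1-b_k)X_{k-1},\qquad t_k=\sqrt{b_k/(1-b_k)}.$$
Draw a level $k\ge1$ with probability $2^{-k}$. Set $x=X_k(1,0)$ with probability $\eta$, and otherwise set $x$ to the *tilted* point $X_k(1,t_k)$. Let $y$ be an independent uniform sign, let $z=yx$, and let $V$ be the first axis.

We have $X_k\ge\gamma$ and $\|x\|^2\le X_kX_{k-1}\le1$. Overlap holds with $\nu$ the point mass at $0$. So this is an instance.

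Suppose that $2^{k-1}\le n<2^k$. Consider the event that one example is the tilted point $x^*$ of level $k$ and all the others have level below $k$. Its probability is
$$n2^{-k}(1-\eta)(1-2^{1-k})^{n-1}\ge\frac{1-\eta}{32}.$$
For $k=1$ the left side is $(1-\eta)/2$. For $k\ge2$ the inequality follows from $n2^{-k}\ge1/2$ and the bound $(1-p)^{2/p}\ge1/16$ for $0<p\le1/2$.

On this event, every example satisfies
$$\langle x^*,x_i\rangle\ge X_kX_{k-1}=\|x^*\|^2.$$
Thus $x^*/\|x^*\|^2$ is feasible. It is also the shortest vector that satisfies the constraint of $x^*$ alone, so it equals $w_n$. Its spurious weight is $t_k^2/(1+t_k^2)=b_k$. Hence
$$\mathbb E\,S(w_n)\ge\frac{(1-\eta)b_k}{32}\qquad\text{for }2^{k-1}\le n<2^k.\tag{6}$$

For part 2, Cauchy condensation gives $\sum_ka_{2^{k-1}}<\infty$. Set $b_k=32a_{2^{k-1}}/(1-\eta)$ for $k\ge k_0$, and $b_k=0$ otherwise. Choose $k_0$ so that $\sum_kb_k\le1-\gamma$, which ensures $\prod_k(1-b_k)\ge\gamma$. Then (6) and monotonicity give $\mathbb E\,S(w_n)\ge a_n$ for all $n\ge2^{k_0-1}$.

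For part 3, set $b_k=1-\gamma$ for the one $k$ with $2^{k-1}\le n<2^k$, and set all the others to zero. ∎

## D Conditionally independent features: Proof of Theorem 4.1

A signed example is $x=(X,\tau\xi)$. Call it a *majority* example if $\xi=1$ and a *minority* example otherwise. Give it the score $m=X+\tau^2\xi$, and let $g$ be the density of $X$.

**Majority examples dominate every prefix.** For $m\in[1/4+\tau^2,\,1/2+\tau^2]$,
$$\Pr(\xi=-1\mid m)\le\frac{(1-\kappa)\,g(m+\tau^2)}{\kappa\,g(m-\tau^2)}\le\rho^2\cdot\rho^{-1}=\rho.$$
No score lies above this interval. The probability that a score lies below it is at most
$$\Pr(X<1/4+2\tau^2)=\frac{\rho^{-1}-1}{\rho^{-1/(8\tau^2)}-1}\le\rho^{1/(8\tau^2)-1}.$$

Condition on the $n$ scores, and suppose that all lie in the interval. They are almost surely distinct, so we may sort the examples by increasing score. The minority indicators are conditionally independent, each with mean at most $\rho$. They can therefore be dominated by i.i.d. Bernoulli$(\rho)$ variables.

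The running averages of these i.i.d. variables form a non-negative reverse martingale with mean $\rho$. By Doob's maximal inequality, the probability that any of them exceeds $1/4$ is at most $4\rho$.

Thus, with the probability stated in the theorem, every prefix contains at least three times as many majority examples as minority examples. Assign to the $\ell$-th minority example the majority examples numbered $3\ell-2$, $3\ell-1$ and $3\ell$. These triples are disjoint, and each precedes its minority example.

**Every margin-based probe is tilted.** Let $w=(a,b)=\sum_i\alpha_ix_i$ be a margin-based probe. Then $a>0$. Suppose that $b\le\tau a$. If a majority example $i$ precedes a minority example $j$, then
$$\langle w,x_i\rangle=aX_i+b\tau\le am_i<am_j\le aX_j-b\tau=\langle w,x_j\rangle.$$
Hence $\alpha_i\ge\alpha_j$. Summing over the triples gives $\sum_{\rm maj}\alpha_i\ge3\sum_{\rm min}\alpha_j$. Since $X_i<1/2$ almost surely,
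$$b-\tau a=\tau\sum_i\alpha_i(\xi_i-X_i)>\tau\Big(\frac12\sum_{\rm maj}\alpha_i-\frac32\sum_{\rm min}\alpha_j\Big)\ge0.$$
This is a contradiction. So $b>\tau a$, and $S(w)=b^2/(a^2+b^2)>\tau^2/(1+\tau^2)$.

Finally, after null-space projection along $w$, the second coordinate of $z$ equals
$$\frac{a^2\tau}{a^2+b^2}\Big(y_m-\frac{bX}{a\tau}\,y\Big).$$
Here $bX/(a\tau)>1/4$, which proves the statement following the theorem. ∎
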